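# Low-Capacity Dir-GNNs Can Lose One Ninth of the Undirected Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Dir-GNN extends message passing to directed graphs by aggregating in- and out-neighbours separately. However, a neighbour joined in both directions reaches both aggregators, and neither sees that it is a duplicate. We determine what this costs a $K$-layer network whose aggregators output $b$ bits each. The network may use node identifiers, randomness and unlimited computation, but no inputs precomputed from the edges.

The target is one layer of sum aggregation of random signs on the undirected graph. A linear Dir-GNN reproduces it with relative mean squared error $1/9$ at every node of every graph. Guaranteeing any smaller constant on graphs with at most $n$ nodes and degeneracy at most $\kappa\le n/2$ requires $Kb=\Omega(\kappa(n/\kappa)^{1/K})$, which is tight up to a factor $O(K\log n)$. The proof rests on a limit theorem for random directed graphs with vanishing edge probability and mean degree $\Delta\to\infty$. If $Kb=o(\Delta)$, then given everything the network computes, the undirected sum is a linear estimate plus Gaussian noise. We also construct a weakly heterophilic task on which one undirected layer is almost perfect, while all such Dir-GNNs are close to chance.

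## 1 Introduction

Graph Neural Networks (GNNs) are often applied to directed data by first making the graph undirected. Rossi et al. [1] showed that this can be costly on heterophilic graphs. They proposed Dir-GNN, which has one aggregator for incoming edges and another for outgoing edges. They proved it strictly more expressive than undirected message passing, and presented it as the optimal extension to directed graphs.

As they note, the undirected model in their proof counts a neighbour twice when edges run both ways. The baselines in their experiments count it once. They expect the difference to be minor when such *reciprocal* pairs are rare. We ask whether their theorem can be strengthened to cover the usual undirected graph.

Without node features, an elementary example rules this out. Dir-GNN cannot distinguish a directed 4-cycle from two directed 2-cycles, although their undirected degrees differ. This obstacle disappears once nodes have identifiers, because a node can then compare its two neighbour lists. We show that a quantitative obstacle remains. On random graphs, until the aggregators can output a constant number of bits per neighbour, no computation asymptotically improves on rescaling the double count.

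**Contributions.** All results concern aggregators with $b$-bit outputs and inputs that are not computed from the edges.

- On random directed graphs with vanishing edge probability, mean degree $\Delta\to\infty$ and random sign features, we identify the conditional law of the undirected sum given any Dir-GNN with $Kb=o(\Delta)$ (Section 3).
- We show that $1/9$ is the exact worst-case threshold for cheap simulation of an undirected layer. Below it we find the depth–width trade-off up to a factor $O(K\log n)$. Even on forests, polylogarithmic width requires $\Omega(\log n/\log\log n)$ layers (Section 4).
- In the same asymptotic regime, we compute the best accuracy of these networks on two classification tasks. On one of them they gain nothing from the graph, while an undirected layer is almost perfect (Section 6).

## 2 Background

Let $G=(V,E)$ be a loopless directed graph with adjacency matrix $A$. Its undirected version has adjacency matrix
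$$A_u=A+A^\top-A\odot A^\top$$
and degrees $\deg_u(i)$. The *undirected layer* is the map $x\mapsto A_ux$. An undirected graph is $\kappa$-*degenerate* if every nonempty subgraph has a node of degree at most $\kappa$. We write $\mathrm H$ for entropy in nats, $N$ for a standard Gaussian variable, and $\Phi$ for its distribution function.

**Dir-GNN.** Layer $k$ updates the node states $h_i$ by
$$
\begin{aligned}
m^{(k)}_{i,\leftarrow}&=\mathrm{AGG}^{(k)}_{\leftarrow}\big(\{\!\{(h_j^{(k-1)},h_i^{(k-1)}):(j,i)\in E\}\!\}\big),\\
m^{(k)}_{i,\rightarrow}&=\mathrm{AGG}^{(k)}_{\rightarrow}\big(\{\!\{(h_j^{(k-1)},h_i^{(k-1)}):(i,j)\in E\}\!\}\big),\\
h_i^{(k)}&=\mathrm{COM}^{(k)}\big(h_i^{(k-1)},m^{(k)}_{i,\leftarrow},m^{(k)}_{i,\rightarrow}\big).
\end{aligned}
$$

**Capacity.** A $(K,b)$-*network* is a Dir-GNN with $K\ge1$ layers in which each aggregator outputs $b\ge1$ bits. Thus $b$ is width times precision, and we call $Kb$ the *capacity*.

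The maps are otherwise arbitrary measurable functions, and states may have any size. The initial state holds the node's feature, a unique identifier, and private or shared random bits. The output is a function of the final state. This covers Dir-SAGE and Dir-GAT at finite precision, and Dir-GCN with one extra layer to compute degrees.

## 3 Reciprocity in Directed Graphs

**Random graphs.** We use independent dyads, as in [2]. Fix a $D$-regular undirected *host* graph on $n$ nodes, for example the complete graph. Independently, each host edge is

- absent with probability $1-p$;
- reciprocal with probability $pr$;
- one-way, with probability $p(1-r)/2$ for each direction.

The mean undirected degree is $\Delta=pD$. The features $x_j$ are independent uniform signs, independent of the graph. The *standard regime* means any sequence of these models with $r\in(0,1)$ fixed, $p\to0$ and $\Delta\to\infty$. Throughout, $I$ is an independent uniformly random node.

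**The linear estimate.** Put
$$u=\frac{A_ux}{\sqrt\Delta},\qquad s=\frac{(A+A^\top)x}{\sqrt\Delta}.$$
Then $\mathbb Eu_i^2=1$, $\mathbb Eu_is_i=1+r$ and $\mathbb Es_i^2=1+3r$. The multiple of $s$ closest to $u$ is therefore $cs$, and its residual $R=u-cs$ has $\mathbb ER_i^2=\tau^2$, where
$$c=\frac{1+r}{1+3r},\qquad \tau^2=\frac{r(1-r)}{1+3r}.$$
The largest value of $\tau^2$ is $1/9$, attained at $r=1/3$.

**Separated transcripts.** Let $\omega$ be side information that is independent of $A$ and determines $x$. A *separated transcript* is a finite sequence $\Pi$ of discrete messages. Each message is a function of $\omega$, the earlier messages, and one prescribed row or one prescribed column of $A$.

The aggregator outputs of a $(K,b)$-network form such a transcript, with $\omega$ containing the initial states. Indeed, by induction, all states before layer $k$ are functions of $\omega$ and the earlier aggregator outputs. Given those states, $m^{(k)}_{i,\rightarrow}$ depends only on row $i$, and $m^{(k)}_{i,\leftarrow}$ only on column $i$. Moreover, $\mathrm H(\Pi\mid\omega)\le 2nKb\ln2$.

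**Theorem 3.1.** *In the standard regime, let $\Pi$ be a separated transcript with $\mathrm H(\Pi\mid\omega)=o(n\Delta)$, and let $\mathcal F=\sigma(I,\omega,\Pi)$. Then*
$$\mathbb E\,\sup_{z\in\mathbb R}\big|\mathbb P(R_I\le z\mid\mathcal F)-\Phi(z/\tau)\big|\longrightarrow0 .$$

In words, an observer who sees every feature and every hidden state still regards the residual at a typical node as Gaussian noise with its full variance. The proof is in Appendix A.

Arbitrary operations on the whole collection of node states may be inserted between layers, provided they do not read the edges. Hence Theorems 3.1, 4.1, 6.1 and 6.2 also hold with global readouts or global attention.

## 4 Limits of Dir-GNN

The proofs for this section are in Appendix B. We first show that on random graphs the linear estimate is asymptotically optimal until the capacity reaches the order of the mean degree.

**Theorem 4.1.** *In the standard regime, write $\hat u$ for the output of a network.*

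1. *If $Kb=o(\Delta)$, then $\liminf\mathbb E(\hat u_I-u_I)^2\ge\tau^2$.*
2. *One layer with $b=O(\log\Delta)$ achieves error $\tau^2+o(1)$.*
3. *For every even $b$, one layer achieves error at most $2\Delta/b$.*

### 4.1 Depth and width on sparse graphs

On a sparse graph, depth lets a high-degree node leave the detection of duplicates to its neighbours. We now determine how much this helps.

Let $\mathcal G(n,\kappa)$ consist of the directed graphs on at most $n$ nodes whose undirected version is $\kappa$-degenerate, with any distinct identifiers from $\{1,\dots,n^3\}$. A network with outputs $o_i$ is said to $\varepsilon$-*simulate* the undirected layer if
$$\mathbb E\big(o_i-(A_ux)_i\big)^2\le\varepsilon\deg_u(i)$$
at every node of every graph in the class. The expectation is over the signs $x$ and the random bits. Since $\mathbb E(A_ux)_i^2=\deg_u(i)$, this is a relative error. The network may depend on $n$ and $\kappa$, and here it has no global operations.

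**Theorem 4.2.** *Let $K,\kappa\ge1$ and $n\ge2\kappa$ be integers. On $\mathcal G(n,\kappa)$:*

1. *One linear layer with $b=O(\log n)$ gives a $\frac19$-simulation.*
2. *For each $\varepsilon<\frac19$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that every $\varepsilon$-simulating $(K,b)$-network satisfies*
$$Kb\ge c_\varepsilon\,\kappa\,(n/\kappa)^{1/K}.$$
3. *Some $(K,b)$-network with $b=O\big(\kappa(n/\kappa)^{1/K}\log n\big)$ computes $A_ux$ exactly.*

Any constant improvement on $1/9$ thus costs nearly as much as exact simulation. On forests with $b=\lceil\log^2n\rceil$, it takes $\Theta(\log n/\log\log n)$ layers. On unrestricted graphs it takes capacity $\Omega(n)$. In contrast, a third aggregator over the reciprocal neighbours gives $A_ux$ exactly in one layer with $O(\log n)$ bits.

## 5 Related Work

**GNNs for directed graphs.** Our results do not contradict the formal theorems of [1], which use the double-counting model. Egressy et al. [3] show that reverse message passing, port numbers and ego identifiers can detect any directed subgraph pattern when capacity is unrestricted. Han et al. [4] study a different effect of reciprocity, the cancellation of phases in magnetic networks.

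**Capacity lower bounds.** Loukas [5] and Cui et al. [6] derive depth–width bounds from limited bandwidth along edges. Such a bottleneck cannot explain our separation, since our target needs one round of one-bit messages. The closest GNN result is by Rohatgi et al. [7]. They use set disjointness to separate edge embeddings from node embeddings, with depth times memory $\Omega(n)$. Our separation is between two node-based architectures and allows unbounded node memory. It also holds on average and gives the exact limiting error.

**Communication complexity.** That sublinear communication reveals almost nothing about one inner product is the Gap-Hamming phenomenon of Chakrabarti and Regev [8]. Hadar et al. [9] gave an information-theoretic proof. Lemma A.1 is a conditional central limit form of this phenomenon, with one information budget serving all weighted sums. We do not claim its single-sum consequence as new.

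Conditioning the two inputs in opposite orders is a device from [10], and making them independent through a hidden variable follows [11]. Theorem 4.2 uses Linial's high-girth argument [12] and the peeling of Barenboim and Elkin [13]. The sketch in Theorem 4.1(3) is a Bloom filter [14].

## 6 Synthetic Tasks

Rossi et al. give a synthetic task that Dir-GNN solves and undirected networks cannot. We analyse two tasks with the opposite behaviour. The proofs are in Appendix C.

### 6.1 Neighbourhood majority

**Setup.** In the model of Section 3, label node $i$ by $+1$ if $(A_ux)_i>0$, and by $-1$ otherwise. One undirected layer classifies every node correctly.

**Theorem 6.1.** *In the standard regime, networks with $Kb=o(\Delta)$ have expected accuracy at most $1-\arcsin(\tau)/\pi+o(1)$. One layer with $b=O(\log\Delta)$ attains this limit.*

The limit is about $89.2\%$ at $r=1/3$. For small $r$ the error is about $\sqrt r/\pi$, so $1\%$ reciprocity already costs $3.1$ points.

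### 6.2 A heterophilic block model

**Setup.** Fix $\lambda>0$ and $\mu\in(0,1)$. Draw independent uniform labels $y_i\in\{\pm1\}$. Independently at each node, the observed feature $f_i$ equals $y_i$ with probability $(1+\mu)/2$, and $-y_i$ otherwise. Define a dyad law $P_t$ by

| reciprocal | each one-way state | absent |
|---|---|---|
| $p(r+t)$ | $p\big(\frac{1-r}2-t\big)$ | $1-p+pt$ |

Given the labels and features, draw each host edge $\{i,j\}$ independently from $P_{\theta y_iy_j}$, where $\theta=\lambda/\sqrt\Delta$.

The two nodes are adjacent with probability $p(1-\theta y_iy_j)$, so the undirected graph is weakly heterophilic. Each individual directed edge has probability $p(1+r)/2$, whatever the labels.

**Theorem 6.2.** *Fix $r\in(0,1)$, $\lambda$ and $\mu$, and let $p\to0$ and $\Delta\to\infty$. The undirected classifier $-\operatorname{sign}(A_uf)$ has expected accuracy $\Phi(\lambda\mu)+o(1)$. Networks with features $f$ and $Kb=o(\Delta)$ have expected accuracy at most $(1+\mu)/2+o(1)$.*

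The second value is attained by ignoring the graph and predicting $f_i$. With $\mu=0.02$ and $\lambda=200$, the two limits are above $99.99\%$ and exactly $51\%$.

## 7 Conclusion

Separate aggregation preserves direction but makes reciprocity expensive to recover. At low capacity, Dir-GNN therefore does not subsume message passing on the usual undirected graph. For sums of random signs, its worst-case relative error is exactly one ninth. An aggregator over reciprocal neighbours removes this loss.

**Limitations.** Some precision bound is necessary, since one exact real number can encode a list of identifiers. Inputs computed from the edges, such as precomputed values of $A_ux$, can bypass the bounds. Our results are asymptotic and concern degrees that are large relative to capacity, so we do not claim that they explain the benchmark results of [1]. A gap of $O(K\log n)$ remains in Theorem 4.2.

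## Appendix A: Analysis of Separated Transcripts

We first prove a lemma about two parties.

**Lemma A.1.** *Let $a,a'\in\{0,1\}^M$ have mutually independent Bernoulli$(q)$ entries, and put $\sigma^2=q(1-q)$. Let $\Pi$ be a discrete variable given which $a$ and $a'$ are independent. There are numbers $\varepsilon_e\ge0$ with $\sum_e\varepsilon_e\le\mathrm H(\Pi)$ such that the following holds. For every $w\in[-1,1]^M$, set*
$$S=\sum_ew_e(a_e-q)(a'_e-q),\qquad \mathcal E=\sum_ew_e^2\varepsilon_e .$$
*Then, for an absolute constant $C$,*
$$\mathbb E\Big|\mathbb E[e^{\mathrm iS}\mid\Pi]-e^{-\sigma^4\|w\|_2^2/2}\Big|\le C(1+\|w\|_2)^2\big(\sqrt{\mathcal E}+\|w\|_\infty\big).$$

*Proof.* **Information budget.** Expose the two vectors in opposite orders:
$$\hat a_e=\mathbb E[a_e\mid\Pi,a_{<e}],\qquad \hat a'_e=\mathbb E[a'_e\mid\Pi,a'_{>e}].$$
Define $\varepsilon_e=\mathbb E(\hat a_e-q)^2+\mathbb E(\hat a'_e-q)^2$. By the chain rule and Pinsker's inequality,
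$$\mathrm H(\Pi)\ge \mathrm I(a;\Pi)=\sum_e\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\hat a_e)\,\|\,\mathrm{Ber}(q)\big)\ge2\sum_e\mathbb E(\hat a_e-q)^2.$$
The same holds for $a'$, so $\sum_e\varepsilon_e\le\mathrm H(\Pi)$.

**Approximation by a martingale.** Put
$$\xi_e=a_e-\hat a_e,\qquad \eta_e=a'_e-\hat a'_e,\qquad g_e=(a_e-q)(a'_e-q),\qquad S'=\sum_ew_e\xi_e\eta_e .$$
Conditional independence gives
$$\mathbb E[g_f\xi_e\eta_e\mid\Pi]=\mathbb E[(a_f-q)\xi_e\mid\Pi]\;\mathbb E[(a'_f-q)\eta_e\mid\Pi].$$
The first factor vanishes if $f<e$, and the second if $f>e$. For $e\ne f$ we also have $\mathbb Eg_eg_f=0$. Likewise $\mathbb E\xi_e\eta_e\xi_f\eta_f=0$, because $\mathbb E[\xi_e\xi_f\mid\Pi]=0$. Hence the differences
$$g_e-\xi_e\eta_e=(\hat a_e-q)(a'_e-q)+\xi_e(\hat a'_e-q)$$
are pairwise orthogonal. Each has second moment at most $2\varepsilon_e$, so
$$\mathbb E|e^{\mathrm iS}-e^{\mathrm iS'}|\le\mathbb E|S-S'|\le\sqrt{2\mathcal E}.\tag{1}$$

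**Gaussian approximation.** Let $\mathcal H_e=\sigma(\Pi,a',a_{\le e})$. Every $\eta_e$ is $\mathcal H_0$-measurable. Given $\mathcal H_{e-1}$, conditional independence shows that $\xi_e$ has mean zero and variance $\hat a_e(1-\hat a_e)$. This variance is within $|\hat a_e-q|$ of $\sigma^2$.

Put $\ell_e=\exp(-\sigma^2w_e^2\eta_e^2/2)$. Taylor's formula gives
$$\big|\mathbb E[e^{\mathrm iw_e\xi_e\eta_e}\mid\mathcal H_{e-1}]-\ell_e\big|\le w_e^2|\hat a_e-q|+|w_e|^3 .$$
Now telescope:
$$e^{\mathrm iS'}-\prod_e\ell_e=\sum_e\Big(\prod_{f<e}e^{\mathrm iw_f\xi_f\eta_f}\Big)\big(e^{\mathrm iw_e\xi_e\eta_e}-\ell_e\big)\prod_{f>e}\ell_f .$$
In term $e$, both outer products are $\mathcal H_{e-1}$-measurable and have modulus at most one. By Cauchy–Schwarz, $\sum_ew_e^2\sqrt{\varepsilon_e}\le\|w\|_2\sqrt{\mathcal E}$. Therefore
$$\mathbb E\Big|\mathbb E[e^{\mathrm iS'}\mid\mathcal H_0]-\prod_e\ell_e\Big|\le\|w\|_2\sqrt{\mathcal E}+\|w\|_\infty\|w\|_2^2.\tag{2}$$

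Finally, $|\eta_e^2-(a'_e-q)^2|\le2|\hat a'_e-q|$. The variables $(a'_e-q)^2$ are independent, lie in $[0,1]$ and have mean $\sigma^2$. Thus
$$\mathbb E\Big|\prod_e\ell_e-e^{-\sigma^4\|w\|_2^2/2}\Big|\le\mathbb E\Big|\sum_ew_e^2(\eta_e^2-\sigma^2)\Big|\le2\|w\|_2\sqrt{\mathcal E}+\|w\|_\infty\|w\|_2.\tag{3}$$
Taking conditional expectations given $\Pi$ and adding (1)–(3) proves the lemma. ∎

*Proof of Theorem 3.1.* **Independent directions.** Put $q=2r/(1+r)$ and $p^*=p/(q(2-q))$, which is eventually below one. Declare each host edge *active*, written $Z_{ij}=1$, independently with probability $p^*$. On an active pair, include each direction independently with probability $q$. Leave the other pairs empty.

This generates the required law of $A$, and we do it independently of $\omega$. With $\sigma^2=q(1-q)$ and $v=\sigma^4/(q(2-q))$, substitution gives
$$c=\frac1{1+q},\qquad \tau^2=\frac v{1-q^2}.\tag{4}$$

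**Reduction to two parties.** Write $\mathrm H(\Pi\mid\omega)=\beta n\Delta$, so that $\beta\to0$. Choose $\delta\to0$ such that $\beta/\delta\to0$ and $\delta n$ is a positive integer. Let $T$ be an independent uniform set of $\delta n$ nodes, and sample $I$ uniformly from $T$. Call a pair *crossing* if exactly one of its endpoints is in $T$.

Let $W$ consist of $\omega$, $T$, $Z$ and all directed edges on non-crossing pairs. For an active crossing pair $e$, let $a_e$ indicate the edge leaving $T$, and $a'_e$ the edge entering $T$. Given $W$, these are independent Bernoulli$(q)$ variables.

Given $W$, the rows indexed by $T$ and the columns indexed by $V\setminus T$ depend only on $a$. All other rows and columns depend only on $a'$. The set of $(a,a')$ producing a given transcript is therefore a product set, so $a$ and $a'$ remain independent given $(W,\Pi)$.

Apply Lemma A.1 for each value of $W$. The resulting numbers do not depend on $I$, and they satisfy
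$$\mathbb E\sum_e\varepsilon_e\le\mathrm H(\Pi\mid W)\le\beta n\Delta .$$

**The sum at a random node.** Fix $t\in\mathbb R$. Take $w_e=tx_j/\sqrt\Delta$ on the active crossing pairs $e=\{I,j\}$, and $w_e=0$ elsewhere. Each crossing pair has one endpoint in $T$, so
$$\mathbb E\mathcal E\le t^2\beta/\delta\to0.$$
Also $\|w\|_\infty\to0$. The number of active pairs at $I$ is binomial with mean $p^*D\to\infty$. In expectation, at most $\delta p^*D$ of them are non-crossing. Hence $\sigma^4\|w\|_2^2\to vt^2$ in probability.

Define, summing over all host neighbours of $I$,
$$\bar S=\Delta^{-1/2}\sum_jZ_{Ij}(A_{Ij}-q)(A_{jI}-q)x_j .$$
Since the signs are independent, the non-crossing terms together have second moment $O(\delta)$. The lemma, bounded convergence and the inclusion $\mathcal F\subseteq\sigma(I,W,\Pi)$ now give
$$\mathbb E[e^{\mathrm it\bar S}\mid\mathcal F]\to e^{-vt^2/2}\quad\text{in }L^1.\tag{5}$$

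**Removing the empty pairs.** By (4), the coefficient of $x_j$ in $\sqrt\Delta R_I$ is $q/(1+q)$ on a one-way pair, and $-(1-q)/(1+q)$ on a reciprocal pair. The corresponding coefficients in $\sqrt\Delta\bar S$ are $-q(1-q)$ and $(1-q)^2$. Let $J$ be the set of host neighbours of $I$ whose pair with $I$ is absent. Then
$$\bar S=-(1-q^2)R_I+Y,\qquad Y=q^2\Delta^{-1/2}\sum_{j\in J}Z_{Ij}x_j .$$

Given $(I,\omega,A)$, the variables $Z_{Ij}$ for $j\in J$ are independent Bernoulli$(p')$, where $p'=p^*(1-q)^2/(1-p)$. The conditional mean of $Y$ has second moment $O(p^2D/\Delta)=O(p)$. Its conditional variance is $q^4p'(1-p')|J|/\Delta$, which tends to $q^2v$ in probability. Its summands are bounded by $\Delta^{-1/2}$. By the central limit theorem,
$$\mathbb E[e^{\mathrm itY}\mid I,\omega,A]\to e^{-q^2vt^2/2}\quad\text{in }L^1.$$

Both $R_I$ and $\Pi$ are functions of $(I,\omega,A)$. By the tower property, the left side of (5) is therefore within $o(1)$ in $L^1$ of
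$$e^{-q^2vt^2/2}\;\mathbb E\big[e^{-\mathrm it(1-q^2)R_I}\mid\mathcal F\big].$$
Dividing by the constant factor, rescaling $t$ and using (4), we obtain, for every $t$,
$$\psi(t):=\mathbb E[e^{\mathrm itR_I}\mid\mathcal F]\to e^{-\tau^2t^2/2}\quad\text{in }L^1.$$

**Distribution functions.** For every $L>0$, Esseen's smoothing inequality [15] bounds the supremum in the theorem by
$$\frac1\pi\int_{-L}^{L}\frac{|\psi(t)-e^{-\tau^2t^2/2}|}{|t|}\,dt+\frac{C}{\tau L},$$
with $C$ absolute. The expectation of the integrand tends to zero for $t\ne0$, and it is at most $\mathbb E|R_I|+\tau\le2\tau$. Apply dominated convergence, and then let $L\to\infty$. ∎

## Appendix B: Simulating the Undirected Layer

Given a network with $Kb=o(\Delta)$, append all entries of $Ax$ and $A^\top x$ to its transcript. Each entry depends on one row or one column. It is an integer with second moment at most $\Delta$, so its entropy is $O(\log\Delta)$. Theorem 3.1 thus applies to the enlarged transcript, and $s_I$ is now $\mathcal F$-measurable. Write $\rho$ for the supremum in that theorem, so that $\mathbb E\rho\to0$.

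### B.1 Random graphs

*Proof of Theorem 4.1.* (1) The number $\hat u_I-cs_I$ is $\mathcal F$-measurable. Among intervals of a given length, the centred one has the most Gaussian mass. Therefore, for $z>0$,
$$\mathbb P(|\hat u_I-u_I|>z\mid\mathcal F)\ge\mathbb P(|\tau N|>z)-2\rho .$$
Integrate against $2z\,dz$ over $[0,L]$ and take expectations. This gives $\liminf\mathbb E(\hat u_I-u_I)^2\ge\mathbb E\min(\tau^2N^2,L^2)$. Let $L\to\infty$.

(2) Compute $cs_i$ after clipping the two directed sums to $[-\Delta,\Delta]$. Each sum has fourth moment $O(\Delta^2)$, so clipping changes $s_i$ by $o(1)$ in $L^2$.

(3) Each node chooses one of $b/2$ buckets independently and uniformly. Each aggregator outputs one bit for every combination of bucket and sign, recording whether some neighbour has that combination. The node takes the bitwise OR of the two outputs. It estimates $(A_ux)_i$ by the number of positive combinations present minus the number of negative ones.

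Condition on the graph and the buckets. The errors from different buckets are independent, and have mean zero by symmetry. A bucket containing $\ell\ge1$ neighbours has error at most $\ell-1$ in absolute value, so its squared error is at most $\ell(\ell-1)$. The expected total squared error is thus at most
$$\frac2b\,\mathbb E\big[\deg_u(i)(\deg_u(i)-1)\big]\le\frac{2\Delta^2}b.$$
Dividing the estimate by $\sqrt\Delta$ proves the claim. ∎

### B.2 Degenerate graphs

*Proof of Theorem 4.2.* (1) Output $\frac23(A+A^\top)x$. Every neighbour $j$ contributes an error of $\pm x_j/3$, so the mean squared error is $\deg_u(i)/9$.

(2) Set $r=1/3$. We claim that there is $p_0=p_0(\varepsilon)>0$ such that, at $p=p_0$, for every $D$-regular host with $D\ge1$ and every network,
$$\mathbb E(\hat u_I-u_I)^2\le\varepsilon\quad\Longrightarrow\quad Kb>p_0\Delta=p_0^2D.\tag{6}$$
Otherwise there would be counterexamples with $p\to0$ and $1\le Kb\le p\Delta$. These would have $\Delta\to\infty$ and $Kb=o(\Delta)$, contradicting Theorem 4.1(1).

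Put $k=\lfloor(n/(2\kappa))^{1/K}\rfloor$. If $k<3$, take the complete graph on $\kappa+1$ nodes as the host. Every sampled graph lies in $\mathcal G(n,\kappa)$. Averaging the simulation guarantee, with $\hat u=o/\sqrt\Delta$, gives the hypothesis of (6). So $Kb>p_0^2\kappa$, which suffices because $(n/\kappa)^{1/K}<6$.

Now suppose $k\ge3$. Erdős and Sachs [16] proved that for $k,g\ge3$ there is a $k$-regular graph of girth at least $g$ with at most $4\sum_{t=1}^{g-2}(k-1)^t$ nodes. Take $g=2K+2$, so that this base graph has at most $8k^{2K}$ nodes. Replace each node by $\kappa$ copies, and each edge by a complete bipartite graph. The resulting host is $\kappa k$-regular. It has at most $8\kappa k^{2K}\le2n^2\le n^3$ nodes, so we can give them distinct admissible identifiers.

Run the network on a graph sampled from this host, and fix a node $i$. In the base graph, the ball of radius $K$ around the image of $i$ induces a tree with at most $2k^K$ nodes. The copies of these nodes induce a subgraph $G_i$ of the sample with at most $2\kappa k^K\le n$ nodes. In any subgraph of $G_i$, a node lying deepest in the tree has at most $\kappa$ neighbours. Hence $G_i\in\mathcal G(n,\kappa)$.

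The graph $G_i$ contains every node within distance $K$ of $i$. Both the network's output at $i$ and $(A_ux)_i$ are therefore the same in $G_i$ as in the full sample. So the simulation guarantee holds at every node of every sample. Averaging and applying (6) gives
$$Kb>p_0^2\kappa k\ge\tfrac14p_0^2\,\kappa(n/\kappa)^{1/K}.$$
In both cases we may take $c_\varepsilon=p_0^2/6$.

(3) Put $k=\lceil2\kappa(n/\kappa)^{1/K}\rceil$. Initially every node is *unfinished*. In each layer, each aggregator of an unfinished node $i$ returns two items:

- The identifiers and features of its unfinished neighbours in that direction, or an overflow symbol if there are more than $k$.
- A weighted sum of $x_j$ over its finished neighbours $j$ in that direction. The weight is $\frac12$ if $i$ occurs in both lists stored by $j$, and $1$ otherwise.

This takes $O(k\log n)$ bits. If neither list overflows, $i$ finishes and stores both lists. Its output is the total of the two weighted sums and the features in the union of the lists. It keeps its state from then on.

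A neighbour $j$ that finished earlier listed $i$ at that time, and listed it twice exactly when the pair is reciprocal. Every neighbour of $i$ therefore receives total weight one, and the output is $(A_ux)_i$.

Let $V_t$ be the set of unfinished nodes after $t$ layers. Every node of $V_t$ has more than $k$ neighbours in $V_{t-1}$. The set $V_{t-1}$ spans at most $\kappa|V_{t-1}|$ undirected edges, so $k|V_t|\le2\kappa|V_{t-1}|$. It follows that
$$|V_{K-1}|\le n(2\kappa/k)^{K-1}\le\kappa(n/\kappa)^{1/K}\le k,$$
and hence $V_K$ is empty. ∎

## Appendix C: Analysis of the Synthetic Tasks

*Proof of Theorem 6.1.* Use the enlarged transcript of Appendix B. The conditional probability of the label $+1$ is within $\rho$ of $\Phi(cs_I/\tau)$. Every $\mathcal F$-measurable prediction therefore has conditional accuracy at most $\Phi(c|s_I|/\tau)+\rho$. The sign of $s_I$ has conditional accuracy at least $\Phi(c|s_I|/\tau)-\rho$. Clipping the sums as in Theorem 4.1(2) changes this prediction with probability $o(1)$.

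By the central limit theorem, $cs_I$ converges in law to $\sqrt{1-\tau^2}\,N$. So $\mathbb E\Phi(c|s_I|/\tau)$ converges to the probability that $N$ and $\sqrt{1-\tau^2}\,N+\tau N'$ have the same sign, where $N'$ is an independent standard Gaussian. By rotational invariance, this probability is $1-\arcsin(\tau)/\pi$. ∎

*Proof of Theorem 6.2.* **The undirected classifier.** Given $y_i$, the variable $-y_i(A_uf)_i/\sqrt\Delta$ is a sum of independent terms bounded by $\Delta^{-1/2}$. Its mean is $\lambda\mu$ and its variance tends to one. The central limit theorem gives the first claim.

**Coupling with the unlabelled model.** Put $t_0=\min\{r,(1-r)/2\}$ and $\gamma=\theta/t_0\to0$. The law $P_t$ is affine in $t$, and it is a probability distribution for $|t|\le t_0$.

Draw $A$ from $P_0$ on every host edge, independently of the labels and the network's inputs. Mark each host edge independently with probability $\gamma$. Overwrite each marked pair by a fresh sample from $P_{t_0y_iy_j}$. The resulting graph $A'$ has the required dyad laws $P_{\theta y_iy_j}$.

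Let $\omega$ contain the labels, the network's inputs, the marks and the fresh samples. It is independent of $A$. Each row or column of $A'$ is a function of $\omega$ and the same row or column of $A$. The transcript $\Pi$ of the network on $A'$ is therefore a separated transcript for $A$. We apply Theorem 3.1 to it, with $y$ in the role of $x$.

**Flipping one label.** Put $\theta'=2\theta/(1-\gamma)$. Change the law of $A$ on each host edge $\{I,j\}$ to $P_{-\theta'y_Iy_j}$, and keep the law of $(I,\omega)$. On these pairs, $A'$ now has law $P_{-\theta y_Iy_j}$. It is thus generated as if $y_I$ were flipped, while the features are unchanged.

The density of this change of measure is
$$\Lambda=\prod_j(1-\theta'y_Iy_j\varphi_j).$$
Here $\varphi_j$ equals $1/r$, $-2/(1-r)$ or $p/(1-p)$ when the pair $\{I,j\}$ is reciprocal, one-way or absent in $A$, respectively.

On present pairs, $-\tau^2\varphi_j$ is exactly the coefficient of $y_j$ in $\sqrt\Delta R_I$. The contribution of the absent pairs to $\theta'\sum_jy_j\varphi_j$ has second moment $O(p)$. Also,
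$$\frac1\Delta\sum_j\varphi_j^2\to\frac1r+\frac4{1-r}=\frac1{\tau^2}\quad\text{in probability}.$$
The $\varphi_j$ are uniformly bounded and $\theta'\sqrt\Delta\to2\lambda$. Expanding the logarithm therefore gives
$$\ln\Lambda=\frac{2\lambda}{\tau^2}\,y_IR_I-\frac{2\lambda^2}{\tau^2}+o_{\mathbb P}(1).$$

Let $\Lambda_\infty=\exp(2\lambda N/\tau-2\lambda^2/\tau^2)$, which has mean one. Since $y_I$ is $\mathcal F$-measurable, Theorem 3.1 gives, for each $L>0$,
$$\mathbb E[\min(\Lambda,L)\mid\mathcal F]\to\mathbb E\min(\Lambda_\infty,L)\quad\text{in probability}.$$
Letting $L\to\infty$ shows that $\mathbb E\big(1-\mathbb E[\Lambda\mid\mathcal F]\big)_+\to0$. This quantity is the total variation distance between the laws of $(I,\omega,\Pi)$ in the original and flipped experiments.

**The accuracy bound.** The accuracy at $I$ therefore changes by $o(1)$ if we run an equal mixture of the two experiments. In that mixture, the graph is generated with $y_I$ replaced by an independent uniform sign. Given $(I,f_I)$, the true label $y_I$ is then independent of the graph and of all other inputs. No prediction can be correct with probability greater than $(1+\mu)/2$. ∎
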